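# Recovering Labels from Crowdsourced Data: The Exact Minimax Rate in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd of $n$ workers answers $d$ binary tasks, and each answer is observed with probability $\lambda$. In the isotonic model, abilities may vary freely across tasks, provided that one unknown ordering of the workers is valid for all of them. For $1/\lambda\le n\le d$, Pilliat (2025) placed the minimax risk of label recovery between $d/\lambda$ and $(d/\lambda)\log^7 d$. We prove that its exact order is

$$\frac d\lambda\sqrt{\log(en\lambda)} .$$

Thus both bounds can be improved, and an unbounded factor above $d/\lambda$ is necessary. We also determine the rate when there are more workers than tasks. One procedure, a knockout tournament among the workers followed by a nonlinear vote, is optimal up to a numerical constant in all these regimes. It runs in linear time and only requires noise of bounded variance. Under sub-Gaussian noise and for $1/\lambda\le n\le d$, a variant that may abstain outputs no wrong label and has loss $O((d/\lambda)\log(ed/\delta))$ with probability $1-\delta$. This logarithm is also optimal.

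**Keywords:** Crowdsourcing, Isotonic, Minimax, Knockout tournament

## 1. Introduction

When labels are collected from a crowd, neither the correct answers nor the reliable workers are known in advance. The classical model of Dawid and Skene (1979) gives each worker the same ability on every task. Permutation-based models instead allow an ability $M_{ik}\in[0,1]$ for each worker $i$ and task $k$, subject to order constraints. Much of their theory concerns ranking and matrix estimation with known labels (Mao et al., 2020; Pilliat et al., 2024). Here the labels $x^*\in\{-1,1\}^d$ are unknown, and the goal is to recover them.

### 1.1. Permutation-Based Models with Unknown Labels

Shah et al. (2021) introduced the loss used in this paper, which charges $\sum_iM_{ik}^2$ for a mistake on task $k$. They studied the bi-isotonic model, in which both workers and tasks are ordered. For $1/\lambda\le n\le d$, they proved a lower bound of order $d/\lambda$, and an upper bound of order $(d/\lambda)\log^2d$ for a least squares estimator with no known efficient implementation.

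The closest work to ours is that of Pilliat (2025), who removed the ordering of the tasks and proposed a polynomial-time method, Iterative Spectral Voting (**ISV**). By Theorem 1 of that paper, with probability $1-6\delta$, **ISV** either abstains or is correct on each task, and its loss is at most of order

$$\frac d\lambda\,\log^2(ed)\,\log^5(ed/\delta). \tag{1}$$

The accompanying lower bound is again $d/\lambda$, and is obtained from a known constant matrix $M$.

### 1.2. Our Contributions

These results leave three questions open.

1. Is the isotonic model harder than the model with a known constant ability?
2. Can an efficient method attain the minimax risk up to a constant?
3. What is the rate in the isotonic model when $n>d$?

The first two answers are positive. We settle all three questions by showing that, whenever $n\lambda\ge1$, the minimax risk is of order

$$\rho(n,d,\lambda):=\frac d\lambda\left(\sqrt{\log(en\lambda)}+\sqrt{\frac{n}{d\vee\lambda^{-1}}}\right), \tag{2}$$

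and that a linear-time procedure, Knockout Voting (**KV**), attains it. The table compares the results for $1/\lambda\le n\le d$, with all bounds divided by $d/\lambda$.

| | Pilliat (2025) | This paper |
|---|---|---|
| Upper bound on the risk | $\log^7(ed)$ | $\sqrt{\log(en\lambda)}$ |
| Lower bound on the risk | $1$ | $\sqrt{\log(en\lambda)}$ |
| Noise allowed in the risk bound | sub-Gaussian | bounded variance |
| Time to attain the risk bound | polynomial | linear |
| Loss with no wrong label | $\log^2(ed)\log^5(ed/\delta)$ | $\log(ed/\delta)$ |

### 1.3. Technical Overview

In each round of **KV**, the surviving workers are paired at random. Within each pair, the worker who agrees more with the other survivors moves on. Many matches are won by the worse worker, and we make no claim about the accuracy of the resulting ranking. We track only the squared ability eliminated in each round.

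There are two ways to lose squared ability. First, two good workers may meet. The amount lost in this way is controlled by the signal in the majority vote of the current survivors, which the final vote can use.

Second, a good worker may lose to a worse one. By isotonicity, the expected margin of the better worker dominates the *sum* of the stakes of all workers ranked between the two. Chebyshev's inequality and an integral comparison then show that upsets among $s$ survivors cost about $\sqrt{sd}/\lambda$. These costs are summable over the rounds, so no logarithm appears.

The tournament splits the crowd into about $\log(en\lambda)$ blocks, according to the round of elimination. Different tasks may have their signal in different blocks. A vote of quadratic growth in each block adapts to this at a cost equal to the square root of the number of blocks. The same order, $\sqrt{\log n}$, is the squared testing radius of the monotone cone (Wei et al., 2019). Our lower bound adapts their multiscale idea to testing a sign from partial observations.

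## 2. Problem Formulation

### 2.1. General Setting

We use the isotonic model of Pilliat (2025), with a weaker condition on the noise. The matrix $M\in[0,1]^{n\times d}$ has monotone columns after an unknown permutation of its rows. Equivalently, of any two rows, one dominates the other entrywise. We observe $B$ and

$$Y_{ik}=B_{ik}\,(M_{ik}x_k^*+E_{ik}),\qquad i\in[n],\ k\in[d]. \tag{3}$$

All entries of $B$ and $E$ are independent. The $B_{ik}$ are Bernoulli variables with known parameter $\lambda\in(0,1]$, and

$$\mathbb E[E_{ik}]=0,\qquad \mathbb E[E_{ik}^2]\le1 .$$

The noise need not be symmetric or identically distributed. It is called *sub-Gaussian* if $\mathbb E e^{tE_{ik}}\le e^{t^2/2}$ for all $t\in\mathbb R$.

Our lower bounds hold in each of two sub-Gaussian cases. In the *Gaussian model*, the $E_{ik}$ are standard normal. In the *binary model* of Shah et al. (2021), an observed answer equals $x_k^*$ with probability $(1+M_{ik})/2$ and $-x_k^*$ otherwise.

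### 2.2. Error Measures

For a possibly randomized estimator $\hat x\in\{-1,0,1\}^d$, the loss and the minimax risk are

$$\mathcal L(\hat x)=\|M\operatorname{diag}(\hat x\ne x^*)\|_F^2=\sum_{k=1}^d\|M_{\cdot k}\|_2^2\,\mathbf 1\{\hat x_k\ne x_k^*\},\qquad \mathcal R^*(n,d,\lambda)=\inf_{\hat x}\sup_{M,x^*}\mathbb E\,\mathcal L(\hat x).$$

The value $\hat x_k=0$ is an abstention and costs as much as a mistake. Throughout, $c$ and $C$ are positive numerical constants that may change from line to line, and $t_+=\max(t,0)$.

## 3. Results

Section 3.1 determines the minimax risk. Section 3.2 treats estimators that must avoid wrong labels altogether. The procedures are defined in Section 4.

### 3.1. Recovering the Labels

Let $N_{\rm obs}=\sum_{i,k}B_{ik}$ be the number of observed answers, and recall $\rho$ from (2).

**Theorem 1 (Upper Bound).** *Suppose that $n\lambda\ge1$. For every $x^*$ and every $M$ in the isotonic model, the output of **KV** satisfies*

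$$\mathbb E\,\mathcal L(\hat x)\le C\rho(n,d,\lambda).$$

*It is computed with $O(n+d+N_{\rm obs})$ arithmetic operations and random draws.*

**Theorem 2 (Lower Bound).** *Suppose that $n\lambda\ge1$. In both the Gaussian and the binary model,*

$$\mathcal R^*(n,d,\lambda)\ge c\rho(n,d,\lambda).$$

*The lower bound $c(d/\lambda)\sqrt{\log(en\lambda)}$ holds even if the ordering of the workers is known.*

In these two models we therefore have, for $n\lambda\geq 1$,

$$\mathcal R^*(n,d,\lambda)\asymp\begin{cases}\dfrac{d\sqrt{\log(en\lambda)}+\sqrt{nd}}{\lambda}&\text{if }d\lambda\ge1,\\[2mm] d\sqrt{n/\lambda}&\text{if }d\lambda<1.\end{cases}$$

When $n\le d$, the term $\sqrt{nd}$ can be dropped. In that regime, neither unlimited computation nor knowledge of the ordering improves the worst-case risk by more than a constant factor.

For constant $M$, majority voting has risk $O(d/\lambda)$ by Chebyshev's inequality. The isotonic model is thus harder by an unbounded factor. Our upper bounds also apply to the bi-isotonic subclass. The logarithmic lower bound is not claimed there, because its construction does not order the tasks.

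### 3.2. Recovering the Labels without Mistakes

An attractive feature of **ISV** is that, with high probability, every label it outputs is correct. The *cautious* version of **KV** keeps this guarantee, under the same assumptions, and reduces the seven logarithms in (1) to one.

**Theorem 3.** *Suppose that $1/\lambda\le n\le d$, that the noise is sub-Gaussian, and that $\delta\in(0,1)$. With probability at least $1-\delta$, the output of cautious **KV** satisfies*

$$\hat x_k\in\{0,x_k^*\}\ \text{ for all }k\in[d]\qquad\text{and}\qquad \mathcal L(\hat x)\le C\,\frac d\lambda\log\frac{ed}\delta .$$

*The running time is $O((n+d+N_{\rm obs})\log(e/\delta))$.*

The loss never exceeds $nd$. Apart from this trivial bound, Theorem 3 cannot be improved.

**Proposition 4.** *Let $\delta\le1/200$, and consider the Gaussian or the binary model. There is a constant matrix $M$ with the following property. For any estimator, even one that knows $M$, there is an $x^*$ for which the event*

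$$\hat x_k\in\{0,x_k^*\}\ \text{ for all }k\in[d]\qquad\text{and}\qquad \mathcal L(\hat x)\le c\Big(nd\wedge\frac d\lambda\log\frac{ed}\delta\Big)$$

*has probability less than $1-\delta$.*

## 4. Knockout Voting (KV) for Recovering the Labels

We first add fewer than $n$ fictitious workers, who have ability zero and never answer, so that $n$ becomes a power of two. This preserves isotonicity and changes $\rho$ by at most a constant factor. Set

$$X=Y/\sqrt\lambda,\qquad J=\lceil\log_2(n\lambda)\rceil,\qquad s_j=n2^{-j}\quad(0\le j\le J).$$

The $s_j$ are integers, and $\lambda s_J\le1$.

### 4.1. Subsampling

We run $R$ tournaments, with $R=2$ for **KV** and $R=2\lceil\log_2(4/\delta)\rceil$ for cautious **KV**. All random draws below are independent.

Each task $k$ draws $r_k$ uniformly from $[R]$. It also draws $j_k\in\{0,\dots,J\}$, with

$$\mathbb P(j_k=j)=\frac1{(j+1)(j+2)}\quad\text{for }j<J$$

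and the remaining mass on $J$. Round $j<J$ of tournament $r$ uses only the batch $T_j=\{k:r_k=r,\ j_k=j\}$. We omit the index $r$ when discussing a single tournament.

Each entry $(i,k)$ also receives a uniform sign $\sigma_{ik}$, which only needs to be drawn if the entry is observed. For a set $S$ of workers, define the two half-votes

$$Z^\pm_{jk}(S)=\frac1{\sqrt{s_j}}\sum_{l\in S}\mathbf 1\{\sigma_{lk}=\pm1\}X_{lk}.$$

### 4.2. Tournaments and Votes

**1. Knockout rounds.** Start from $S_0=[n]$. In round $j=0,\dots,J-1$, draw a uniform perfect matching of $S_j$. For each matched pair $\{i,q\}$, compute

$$D_{iq}=\sum_{k\in T_j}(X_{ik}-X_{qk})\,\phi_k^{iq},\qquad \phi_k^{iq}=\frac{Z^+_{jk}(S_j\setminus\{i,q\})}{1+|Z^-_{jk}(S_j\setminus\{i,q\})|}. \tag{4}$$

Worker $i$ wins if $D_{iq}>0$, worker $q$ wins if $D_{iq}<0$, and ties are broken by a fixed rule. The winners form $S_{j+1}$, so $|S_j|=s_j$.

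The denominator in (4) prevents easy tasks from inflating the variance. Using different half-votes in the numerator and denominator ensures that $x_k^*\,\mathbb E\phi_k^{iq}\ge 0$, even for skewed noise.

**2. Voting.** A tournament partitions the workers into the blocks $A_j=S_j\setminus S_{j+1}$ for $j<J$, and $A_J=S_J$. Its vote on task $k$ is

$$V_k=\sum_{j=0}^Jw_j\,Z^+_{jk}(A_j)\big(1+|Z^-_{jk}(A_j)|\big),\qquad w_j=\frac1{j+1}\vee\frac1{\sqrt{J+1}}. \tag{5}$$

**3. Cautious voting.** Let $N_{jk}=\sum_{l\in A_j}B_{lk}$ and $Q_{jk}=N_{jk}^{-1/2}\sum_{l\in A_j}Y_{lk}$, with $Q_{jk}=0$ if $N_{jk}=0$. The tournament *approves* the label $y\in\{-1,1\}$ for task $k$ if

$$\sum_{j=0}^J(yQ_{jk})_+^2>\tau,\qquad \tau=4\log\big(12Rd\,2^J/\delta\big). \tag{6}$$

> **Algorithm 1: Knockout Voting**
>
> 1. Draw the batches and signs of Section 4.1.
> 2. Run the $R$ tournaments using (4).
> 3. For **KV**, set $\hat x_k=\operatorname{sign}(V_k)$, using the tournament $r\ne r_k$ and the convention $\operatorname{sign}(0)=1$.
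> 4. For cautious **KV**, collect the labels approved for task $k$ by the tournaments $r\ne r_k$. If exactly one label is approved, output it. Otherwise output $0$.

The matchings of one tournament cost $O(\sum_js_j)=O(n)$. For each $k\in T_j$, we compute $Z^\pm_{jk}(S_j)$ once. Each observed answer then contributes to its match in constant time, by subtracting the two players' answers from these sums. In (5) and (6), blocks without answers contribute zero. Each tournament, with its votes, therefore costs $O(n+d+N_{\rm obs})$, which gives the stated running times.

### 4.3. Related Algorithms in the Literature

**ISV** and the OBI-WAN method of Shah et al. (2021) assess workers through singular vectors. **ISV** repeats this step after removing the tasks it has labeled. **KV** removes workers instead, and has no spectral step.

Assessing a worker by agreement with the crowd is a classical idea (Dekel and Shamir, 2009; Li and Yu, 2014). Excluding the worker's own answers from the reference vote is part of the message-passing method of Karger et al. (2014). Knockout and halving schemes are standard for selecting one good item (Even-Dar et al., 2006; Falahatgar et al., 2017). In the planted clique problem, repeated elimination is known to match spectral methods up to constants (Feige and Ron, 2010; Dekel et al., 2014). The statistic in (6) is the usual likelihood ratio statistic for the nonnegative orthant; see Wei et al. (2019).

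The main new ingredient is Proposition 7. It controls the squared ability lost by an unsupervised tournament, over all scales and for an arbitrary isotonic matrix.

## Appendix A. Proof of the Upper Bounds (Theorems 1 and 3)

We state two lemmas on the votes and one proposition on the tournament, and deduce the theorems from them. The proposition is proved in Appendix B and the lemmas in Appendix C.

Multiplying column $k$ of $Y$ by $x_k^*$ leaves every $D_{iq}$ unchanged and multiplies $V_k$ and $Q_{jk}$ by $x_k^*$. In Appendices A–C we therefore assume $x^*=(1,\dots,1)$, and count $V_k=0$ as a mistake.

Write $\mu=\sqrt\lambda M$. The entries of $X$ are independent and satisfy

$$\mathbb EX_{ik}=\mu_{ik}\in[0,\sqrt\lambda],\qquad \mathbb EX_{ik}^2\le2 .$$

Hence, for any fixed set $S$ with $|S|\le s_j$,

$$\mathbb EZ^\pm_{jk}(S)=\frac1{2\sqrt{s_j}}\sum_{l\in S}\mu_{lk},\qquad \operatorname{Var}Z^\pm_{jk}(S)\le1,\qquad \mathbb E\big(Z^+_{jk}(S)-Z^-_{jk}(S)\big)^2\le2 . \tag{7}$$

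We measure the signal of the survivors on task $k$ by

$$\theta_{jk}=\frac1{\sqrt{s_j}}\sum_{l\in S_j}\mu_{lk},\qquad H_k=\sum_{j=0}^Jw_j\theta_{jk}^2 .$$

### A.1. Votes with fixed blocks

In the next two lemmas, $k$ is fixed and $S_0\supset\dots\supset S_J$ are deterministic sets with $|S_j|=s_j$.

**Lemma 5.** *We have $\mathbb P(V_k\le0)\le C/(1+H_k)$.*

**Lemma 6.** *Suppose that the noise is sub-Gaussian. With probability at least $1-6\cdot2^Je^{-\tau/4}$, both of the following hold:*

- *the label $-1$ is not approved for task $k$;*
- *the label $1$ is approved for task $k$, or $\sum_{j=0}^J\theta_{jk}^2\le C\tau$.*

### A.2. Ability lost in a tournament

Reveal the tournaments in order, one round at a time. Revealing a round means revealing its matching, its batch, and the columns of $(B,E,\sigma)$ in that batch.

For a given tournament, let $\mathcal F_j$ be the $\sigma$-field of everything revealed before its round $j$, earlier tournaments included. Let $K_j$ be the set of tasks that have not appeared in a batch by then. The index $j=J$ refers to the end of the tournament. The sets $S_j$ and $K_j$ are $\mathcal F_j$-measurable.

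Given $\mathcal F_j$, the columns indexed by $K_j$ keep their original joint law. For $j<J$, the tasks in $K_j$ join $T_j$ independently of each other and of these columns, with a common probability

$$\alpha_j\ge\frac1{R(j+1)(j+2)}. \tag{8}$$

Indeed, the only information on $(r_k,j_k)$ for $k\in K_j$ is that it differs from the indices of the rounds already revealed.

**Proposition 7.** *For each tournament, there are nonnegative $\mathcal F_J$-measurable variables $\Xi_k$ and $U_{jk}$ such that, for every $k\in[d]$,*

$$\|\mu_{\cdot k}\|_2^2\le2+\Xi_k+e\sum_{j<J}\theta_{jk}^2+\sum_{j<J}(4+\theta_{jk})U_{jk}. \tag{9}$$

*Moreover, for every $k\in[d]$ and $j<J$,*

$$\mathbb E[\Xi_k\mid\mathcal F_0]\le1,\qquad \mathbb E\Big[\sum_{k'\in K_J}U_{jk'}\,\Big|\,\mathcal F_0\Big]\le14(j+2)2^{-j/2}\sqrt{Rnd}. \tag{10}$$

### A.3. Proof of Theorem 1

The two tournaments play symmetric roles, so consider the first. Every task it labels belongs to $K_J$. Applying Lemma 5 conditionally on $\mathcal F_J$ gives

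$$\lambda\,\mathbb E\,\mathcal L(\hat x)\le C\,\mathbb E\sum_{k\in K_J}\frac{\|\mu_{\cdot k}\|_2^2}{1+H_k}. \tag{11}$$

The definition of the weights implies

$$\sum_j\theta_{jk}^2\le\sqrt{J+1}\,H_k,\qquad \theta_{jk}\le\sqrt{(j+1)H_k}.$$

Dividing (9) by $1+H_k$, we obtain

$$\frac{\|\mu_{\cdot k}\|_2^2}{1+H_k}\le2+\Xi_k+e\sqrt{J+1}+5\sum_{j<J}\sqrt{j+1}\,U_{jk}.$$

Sum over $k\in K_J$ and use (10) with $R=2$. Since $\sum_j(j+2)^{3/2}2^{-j/2}<\infty$ and $J+1\le C\log(en\lambda)$,

$$\lambda\,\mathbb E\,\mathcal L(\hat x)\le C\big(d\sqrt{\log(en\lambda)}+\sqrt{nd}\big).$$

This proves the theorem when $d\lambda\ge1$.

For $d\lambda<1$, use instead

$$\|\mu_{\cdot k}\|_2^2\le\sqrt\lambda\sum_i\mu_{ik}=\sqrt{n\lambda}\,\theta_{0k}\le\sqrt{n\lambda H_k}.$$

Then (11) gives $\mathbb E\,\mathcal L(\hat x)\le Cd\sqrt{n/\lambda}\le C\rho(n,d,\lambda)$. ∎

### A.4. Proof of Theorem 3

After padding, $2^J\le n\le2d$. The definitions of $R$ and $\tau$ then give $2\le R\le\tau\le C\log(ed/\delta)$.

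Given $r_k\ne r$, the blocks of tournament $r$ are independent of column $k$. By a union bound, with probability at least $1-\delta/2$, the conclusions of Lemma 6 hold for all pairs $(r,k)$ with $r\ne r_k$. Call this event $\mathcal E$. On $\mathcal E$, no wrong label is output.

For tournament $r$, define

$$\Lambda_r=\sum_{k\in K_J}\Big(\Xi_k+\sqrt\tau\sum_{j<J}U_{jk}\Big).$$

By (10), its conditional expectation given the earlier tournaments is at most $d+C\sqrt{\tau Rnd}\le C_1d\tau$, for a numerical constant $C_1$. Call the tournament *good* if $\Lambda_r\le2C_1d\tau$. By Markov's inequality and successive conditioning, at least one of the first $R/2$ tournaments is good, except with probability at most $2^{-R/2}\le\delta/4$.

Suppose that $\mathcal E$ holds and that tournament $r\le R/2$ is good. A task with $r_k>R/2$ and $\hat x_k=0$ belongs to the set $K_J$ of this tournament, and it satisfies $\sum_j\theta_{jk}^2\le C\tau$. Therefore (9) yields

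$$\sum_{k:\ r_k>R/2,\ \hat x_k=0}\|\mu_{\cdot k}\|_2^2\le C(d\tau+\Lambda_r)\le Cd\tau .$$

The tasks with $r_k\le R/2$ are handled in the same way, by revealing the last $R/2$ tournaments first. Thus, with probability at least $1-\delta$, the event $\mathcal E$ holds and $\lambda\mathcal L(\hat x)\le Cd\tau$. ∎

## Appendix B. Proof of Proposition 7

For a nonempty set $S$ of workers, define

$$\Phi_k(S)=\sum_{l\in S}\mu_{lk}^2-\max_{l\in S}\mu_{lk}^2 .$$

We leave out the best worker because a lone expert has no competent referee. Since $\Phi_k(S_0)\ge\|\mu_{\cdot k}\|_2^2-1$ and $\Phi_k(S_J)\le\lambda s_J\le1$,

$$\|\mu_{\cdot k}\|_2^2\le2+\sum_{j<J}\big(\Phi_k(S_j)-\Phi_k(S_{j+1})\big). \tag{12}$$

Fix a round $j<J$ and work conditionally on $\mathcal F_j$. Write $s=s_j$. By isotonicity, we can number the workers of $S_j$ so that $\mu_{1k}\ge\dots\ge\mu_{sk}$ for all $k$. Set $\bar\mu_{1k}=\mu_{2k}$, and $\bar\mu_{lk}=\mu_{lk}$ for $l\ge2$. A match between $i<q$ is an *upset* if $i$ loses.

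**Step 1: Decomposition of one round.** We claim that

$$\Phi_k(S_j)-\Phi_k(S_{j+1})\le\sum_{l\in A_j}\bar\mu_{lk}^2 .$$

If worker $1$ wins, this is an equality. If worker $1$ loses, the left side equals $\sum_{l\in A_j\setminus\{1\}}\mu_{lk}^2+\max_{l\in S_{j+1}}\mu_{lk}^2$, and this maximum is at most $\mu_{2k}^2=\bar\mu_{1k}^2$.

Now consider a match between $i<q$. If $q$ loses, its contribution is $\mu_{qk}^2\le\mu_{ik}\mu_{qk}$. If $i$ loses, its contribution is

$$\bar\mu_{ik}^2\le\mu_{ik}\mu_{qk}+\bar\mu_{ik}(\bar\mu_{ik}-\mu_{qk}),$$

where $\bar\mu_{ik}\ge\mu_{qk}$. It follows that

$$\Phi_k(S_j)-\Phi_k(S_{j+1})\le\Pi_{jk}+(4+\theta_{jk})U_{jk}, \tag{13}$$

with the nonnegative variables

$$\Pi_{jk}=\sum_{\text{matches }i<q}\mu_{ik}\mu_{qk},\qquad U_{jk}=\sum_{\text{upsets }i<q}\frac{\bar\mu_{ik}(\bar\mu_{ik}-\mu_{qk})}{4+\theta_{jk}} .$$

**Step 2: Control of the pairing.** The probability that $m$ given disjoint pairs all belong to the matching is $[(s-1)(s-3)\cdots(s-2m+1)]^{-1}$. This is at most $(e/s)^m$. Indeed, since the logarithm is concave and increasing,

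$$\sum_{a=1}^m\log(s-2a+1)\ge\frac12\int_{s-2m}^s\log t\,dt\ge\frac ms\int_0^s\log t\,dt=m\log(s/e).$$

As $e^t\le1+2t$ on $[0,1]$, we have $e^{\Pi_{jk}}\le\prod_{\text{matches}}(1+2\mu_{ik}\mu_{qk})$. Expanding the product gives

$$\mathbb E[e^{\Pi_{jk}}\mid\mathcal F_j]\le\sum_{m\ge0}\frac1{m!}\Big(\frac es\sum_{i<q}2\mu_{ik}\mu_{qk}\Big)^m\le\exp(e\,\theta_{jk}^2).$$

Iterating over the rounds, we get $\mathbb E[\exp(\sum_{j<J}(\Pi_{jk}-e\theta_{jk}^2))\mid\mathcal F_0]\le1$. Define

$$\Xi_k=\Big(\sum_{j<J}(\Pi_{jk}-e\,\theta_{jk}^2)\Big)_+ .$$

Since $t_+\le e^t$, we have $\mathbb E[\Xi_k\mid\mathcal F_0]\le1$. Combining (12) and (13) proves (9).

**Step 3: Probability of an upset.** Formula (4) defines $D_{iq}$ for every pair $i<q$, matched or not, and these variables are independent of the matching.

Fix $i<q$ and $k\in K_j$. Write $S'=S_j\setminus\{i,q\}$ and $Z^\pm=Z^\pm_{jk}(S')$. For $l\in S'$, on the event $\sigma_{lk}=1$ we have $Z^-=Z^-_{jk}(S'\setminus\{l\})$. The latter variable is independent of $(\sigma_{lk},X_{lk})$, and by (7) its expected absolute value is at most $1+\theta_{jk}/2$. Jensen's inequality gives

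$$\mathbb E\phi_k^{iq}=\sum_{l\in S'}\frac{\mu_{lk}}{2\sqrt s}\,\mathbb E\frac1{1+|Z^-_{jk}(S'\setminus\{l\})|}\ge\frac{\sum_{l\in S'}\mu_{lk}}{\sqrt s\,(4+\theta_{jk})}.$$

Also, $|Z^+|\le|Z^-|+|Z^+-Z^-|$ implies $|\phi_k^{iq}|\le1\vee|Z^+-Z^-|$. Hence $\mathbb E(\phi_k^{iq})^2\le3$ by (7).

The difference $X_{ik}-X_{qk}$ is independent of $\phi_k^{iq}$. Its mean is $\mu_{ik}-\mu_{qk}\ge0$, and its second moment is at most $4$. The terms of

$$D_{iq}=\sum_{k\in K_j}\mathbf 1\{k\in T_j\}(X_{ik}-X_{qk})\phi_k^{iq}$$

are independent, so

$$\mathbb ED_{iq}\ge\frac{\alpha_jg_{iq}}{\sqrt s},\qquad \operatorname{Var}D_{iq}\le12\alpha_jd,\qquad\text{where}\quad g_{iq}=\sum_{k\in K_j}\frac{\mu_{ik}-\mu_{qk}}{4+\theta_{jk}}\sum_{l\in S'}\mu_{lk}.$$

Set $\Delta=\sqrt{12sd/\alpha_j}$. By Chebyshev's inequality, with the convention $1/0=\infty$,

$$\mathbb P(D_{iq}\le0\mid\mathcal F_j)\le1\wedge\frac{\Delta^2}{g_{iq}^2}. \tag{14}$$

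**Step 4: Total cost of the upsets.** For $i<q$, define the stake of the match and the cumulative stake by

$$v_{iq}=\sum_{k\in K_j}\frac{\bar\mu_{ik}(\bar\mu_{ik}-\mu_{qk})}{4+\theta_{jk}},\qquad G_{iq}=\sum_{l=i}^{q-1}v_{lq}.$$

Since $v_{12}=0$, only $q\ge3$ matters. The key inequality is

$$G_{iq}\le2g_{iq}. \tag{15}$$

To prove it, first note that $0\le\bar\mu_{lk}-\mu_{qk}\le\mu_{ik}-\mu_{qk}$ for $i\le l<q$. It then suffices to check that

$$\sum_{l=i}^{q-1}\bar\mu_{lk}\le2\sum_{l\in S_j\setminus\{i,q\}}\mu_{lk}.$$

The terms with $i<l<q$ appear in the sum on the right. The remaining term $\bar\mu_{ik}$ is at most $\mu_{1k}$ if $i\ge2$, and equals $\mu_{2k}$ if $i=1$. In both cases it is bounded by a term of that sum. This proves (15).

Let $h(t)=1\wedge(4\Delta^2/t^2)$ and $G_{qq}=0$. The function $h$ is nonincreasing, and $v_{iq}=G_{iq}-G_{i+1,q}$. For each fixed $q$, (14) and (15) therefore give

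$$\sum_{i<q}v_{iq}\,\mathbb P(D_{iq}\le0\mid\mathcal F_j)\le\sum_{i<q}(G_{iq}-G_{i+1,q})\,h(G_{iq})\le\int_0^\infty h(t)\,dt=4\Delta .$$

Each pair is matched with probability $1/(s-1)$, independently of $D_{iq}$. Summing over $q=2,\dots,s$ yields

$$\mathbb E\Big[\sum_{k\in K_j}U_{jk}\,\Big|\,\mathcal F_j\Big]\le4\Delta\le14(j+2)\sqrt{Rs_jd},$$

where the last inequality uses (8). Since $K_J\subset K_j$ and $s_j=n2^{-j}$, this proves (10). ∎

## Appendix C. Proofs of the Lemmas on the Votes

We drop the index $k$. Let $\beta_j=s_j^{-1/2}\sum_{l\in A_j}\mu_l$. Then $\theta_j=\sum_{m\ge j}2^{-(m-j)/2}\beta_m$, and the Cauchy–Schwarz inequality gives

$$\theta_j^2\le C\sum_{m\ge j}2^{-(m-j)/2}\beta_m^2.$$

Moreover, $w_j\le(1+m-j)w_m$ for $m\ge j$. Exchanging the order of summation, we obtain

$$\sum_j\theta_j^2\le C\sum_j\beta_j^2,\qquad H=\sum_jw_j\theta_j^2\le C\sum_jw_j\beta_j^2 . \tag{16}$$

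### C.1. Proof of Lemma 5

Let $f_j=Z_j^+(A_j)(1+|Z_j^-(A_j)|)$. These variables are independent, because the blocks are disjoint.

**Mean.** We expand $Z_j^+$ as in Step 3 of Appendix B. Since $\mu_l/\sqrt{s_j}\le1$, we have $\mathbb E|Z_j^-(A_j\setminus\{l\})|\ge(\beta_j-1)/2$. Therefore

$$\mathbb Ef_j=\sum_{l\in A_j}\frac{\mu_l}{2\sqrt{s_j}}\Big(1+\mathbb E|Z_j^-(A_j\setminus\{l\})|\Big)\ge\frac{\beta_j^2}4 .$$

**Variance.** Write

$$\xi^\pm=Z_j^\pm(A_j)-\frac{\beta_j}2=\sum_{l\in A_j}\eta_l^\pm,\qquad \eta_l^\pm=\frac{\mathbf 1\{\sigma_l=\pm1\}X_l-\mu_l/2}{\sqrt{s_j}} .$$

The pairs $(\eta_l^+,\eta_l^-)$ are independent and centered, and $\mathbb E(\xi^\pm)^2\le1$. For either value of $\sigma_l$,

$$\eta_l^+\eta_l^-=-\frac{\mu_l(X_l-\mu_l/2)}{2s_j},$$

so $\sum_l\mathbb E(\eta_l^+\eta_l^-)^2\le1/2$. The Cauchy–Schwarz inequality also gives $\sum_l|\mathbb E\eta_l^+\eta_l^-|\le1$. Expanding the square, we find

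$$\mathbb E(\xi^+\xi^-)^2\le\sum_l\mathbb E(\eta_l^+\eta_l^-)^2+\mathbb E(\xi^+)^2\,\mathbb E(\xi^-)^2+2\Big(\sum_l|\mathbb E\eta_l^+\eta_l^-|\Big)^2\le4 .$$

Furthermore,

$$\Big|f_j-\frac{\beta_j}2\Big(1+\frac{\beta_j}2\Big)\Big|\le\Big(1+\frac{\beta_j}2\Big)|\xi^+|+\frac{\beta_j}2|\xi^-|+|\xi^+\xi^-| .$$

Hence $\operatorname{Var}f_j\le(3+\beta_j)^2\le10(1+\beta_j^2)$.

**Conclusion.** Let $H'=\sum_jw_j\beta_j^2$. Since $w_j\le1$ and $\sum_jw_j^2\le\pi^2/6+1\le3$, we have

$$\mathbb EV\ge H'/4,\qquad \operatorname{Var}V\le10(3+H').$$

By Chebyshev's inequality and (16),

$$\mathbb P(V\le0)\le1\wedge\frac{160(3+H')}{H'^2}\le\frac C{1+H'}\le\frac C{1+H}.\qquad ∎$$

### C.2. Proof of Lemma 6

Write $Q_j=m_j+\zeta_j$, where $m_j=N_j^{-1/2}\sum_{l\in A_j}B_lM_l\ge0$, and $m_j=\zeta_j=0$ if $N_j=0$. Define also

$$\gamma_j=\Big(\beta_j-\frac1{\sqrt{\lambda s_j}}\sum_{l\in A_j}B_lM_l\Big)_+ .$$

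Each of the following three events fails with probability at most $2^{J+1}e^{-\tau/4}$.

1. **$\sum_j\zeta_j^2\le\tau$.** Given $B$, the $\zeta_j$ are independent and $1$-sub-Gaussian. With an independent standard normal $g$, this gives $\mathbb E[e^{\zeta_j^2/4}\mid B]=\mathbb E[e^{g\zeta_j/\sqrt2}\mid B]\le\mathbb Ee^{g^2/4}=\sqrt2$. Markov's inequality gives the claim.

2. **$\sum_j\gamma_j^2\le\tau$.** The variables $B_lM_l/\sqrt{\lambda s_j}$, $l\in A_j$, are independent and nonnegative. Their means sum to $\beta_j$, and their second moments sum to at most $1$. Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, Chernoff's method gives $\mathbb P(\gamma_j>t)\le e^{-t^2/2}$. Thus $\mathbb Ee^{\gamma_j^2/4}\le2$. The $\gamma_j$ are independent, so Markov's inequality again applies.

3. **$N_j\le3\lambda s_j$ for every $j$ with $\lambda s_j>\tau$.** Since $\mathbb Ee^{N_j}\le e^{(e-1)\lambda s_j}$, each of these inequalities fails with probability at most $e^{(e-4)\lambda s_j}\le e^{-\tau}$.

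Assume that all three events hold. Since $(-Q_j)_+\le|\zeta_j|$, the label $-1$ is not approved.

Suppose that the label $1$ is not approved either. Then $m_j\le(Q_j)_++|\zeta_j|$ implies $\sum_jm_j^2\le4\tau$. If $\lambda s_j>\tau$, we have $\beta_j\le\gamma_j+\sqrt3\,m_j$. For the other indices we use $\beta_j^2\le\lambda s_j$, and these terms sum to at most $2\tau$. Therefore

$$\sum_j\beta_j^2\le(1+2\sqrt3)^2\tau+2\tau\le22\tau ,$$

and (16) completes the proof. ∎

## Appendix D. Proof of the Lower Bounds

We bound the maximum risk from below by Bayes risks. In all three constructions, the labels are uniform and independent of each other and of $M$.

Let $P_u$ be the law of $(B_{ik},Y_{ik})$ when $M_{ik}x_k^*=u$, and let $\ell_u=dP_u/dP_0$. Direct computation gives

$$\mathbb E_0[\ell_u\ell_v]=1+\lambda\kappa(uv), \tag{17}$$

where $\kappa(t)=e^t-1$ in the Gaussian model and $\kappa(t)=t$ in the binary model. In both cases, for $t\in[0,1]$,

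$$0\le\kappa(t)\le2t,\qquad \kappa(t)-\kappa(-t)\le3t.$$

### D.1. Proof of Theorem 2: the logarithmic term

Let $m=\lceil1/\lambda\rceil$, so that $m\le n$ and $m\le2/\lambda$. Let $L\ge1$ be the number of integers $j\ge0$ with $m4^j\le n$, and set $h=\lfloor\sqrt L\rfloor$. From $4^L>n\lambda/2$ we get $\log(en\lambda)\le4L$. Hence $h\ge\frac14\sqrt{\log(en\lambda)}$.

For $0\le j<L$, let $u_j\in\mathbb R^n$ be the indicator of the first $m4^j$ workers, normalized to unit length. Then $\langle u_j,u_l\rangle=2^{-|j-l|}$.

Split $\{0,\dots,h^2-1\}$ into $h$ groups of size $h$. Independently for each task, draw one index $j_g$ uniformly from each group $g$, independently across groups, and set

$$M_{\cdot k}=\frac{\mu}{\sqrt\lambda},\qquad \mu=\frac18\sum_{g=1}^hu_{j_g}.$$

Every column is nonincreasing, with entries at most $\frac18\sum_{j\ge0}2^{-j}=\frac14$. Thus $M$ is isotonic for a fixed, known ordering. Also, $\|M_{\cdot k}\|_2^2\ge h/(64\lambda)$.

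Let $\mathbb P_\pm$ be the law of the observed column $k$ given $x_k^*=\pm1$, averaged over $\mu$. Let $\mu'$ be an independent copy of $\mu$, with indices $j'_g$. By (17),

$$1+\chi^2(\mathbb P_\pm,P_0^{\otimes n})\le\mathbb E\,e^{2\langle\mu,\mu'\rangle}=\mathbb E\exp\Big(\frac1{32}\sum_gb(j_g)\Big),\qquad b(j)=\sum_{g'}2^{-|j-j'_{g'}|}.$$

The $j'_{g'}$ are distinct, so $b(j)\le3$ and $\sum_jb(j)\le3h$. Given these indices, the variables $b(j_g)$ are independent, and their means sum to at most $3$. Using $e^t\le1+2t$ on $[0,1]$, we conclude that

$$1+\chi^2(\mathbb P_\pm,P_0^{\otimes n})\le e^{3/16}<5/4 .$$

It follows that $d_{TV}(\mathbb P_\pm,P_0^{\otimes n})\le1/4$, and therefore $d_{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

The other columns are independent of column $k$ and its label. Any estimator thus misses $x_k^*$ with probability at least $1/4$, and

$$\mathcal R^*(n,d,\lambda)\ge\frac{dh}{256\lambda}\ge\frac{d}{1024\lambda}\sqrt{\log(en\lambda)}. \tag{18}$$

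### D.2. Proof of Theorem 2: the term for large crowds

Let $d'=d\vee\lambda^{-1}$. If $n<640^2d'$, then (18) already proves the theorem. Otherwise, set

$$a=\frac1{\sqrt{\lambda d'}}\le1,\qquad \varepsilon=\frac1{20}\sqrt{\frac{d'}n}\le\frac12 .$$

Independently for each worker, let the corresponding row of $M$ be identically $a$ with probability $\varepsilon$, and identically zero otherwise. This is a variant of the spammer–hammer prior of Karger et al. (2014). The resulting matrix is always isotonic up to a permutation of its rows.

Given $x^*=x$, the observed rows are i.i.d. Their density with respect to $P_0^{\otimes d}$ is $1-\varepsilon+\varepsilon F_x\ge1/2$, where $F_x=\bigotimes_k\ell_{ax_k}$. If $x$ and $x'$ differ in exactly one coordinate, (17) gives

$$\mathbb E_0(F_x-F_{x'})^2=2\lambda\big(\kappa(a^2)-\kappa(-a^2)\big)\big(1+\lambda\kappa(a^2)\big)^{d-1}\le\frac{6e^2}{d'}\le\frac{45}{d'} .$$

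The $\chi^2$ divergence between the two laws of a row is therefore at most $90\varepsilon^2/d'$. The Kullback–Leibler divergence between the two laws of the data is at most $90n\varepsilon^2/d'<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence every estimator misses each label with probability at least $1/4$.

The number of nonzero rows is binomial with mean $n\varepsilon=\sqrt{nd'}/20\ge32$. By Chebyshev's inequality, it is less than $n\varepsilon/2$ with probability at most $1/8$. So, for each $k$, with probability at least $1/8$, the label is missed and $\|M_{\cdot k}\|_2^2\ge a^2n\varepsilon/2$. This gives

$$\mathcal R^*(n,d,\lambda)\ge\frac{d\,a^2n\varepsilon}{16}=\frac d{320\lambda}\sqrt{\frac n{d'}} .$$

Together with (18), this proves Theorem 2. ∎

### D.3. Proof of Proposition 4

Let $t=\log(d/(64\delta))$. Then $t\ge1$ and $\log(ed/\delta)\le7t$. Take $M$ identically equal to $a>0$, where

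$$a^2=10^{-4}\Big(1\wedge\frac t{n\lambda}\Big).$$

It suffices to rule out an estimator that, for every $x^*$, with probability at least $1-\delta$, outputs no wrong label and has loss less than $nda^2/2$. Suppose that such an estimator exists. With probability at least $1-\delta$, it labels more than $d/2$ tasks.

Under the uniform prior, the labels are independent given the data. The posterior log-odds of $x_k^*$ equal $\Gamma_k=b\sum_iY_{ik}$, where $b=2a$ in the Gaussian model and $b=\log\frac{1+a}{1-a}$ in the binary model. In both cases $b\le3a$, so

$$\mathbb E|\Gamma_k|\le3\big(n\lambda a^2+\sqrt{2n\lambda a^2}\big)\le t/8 .$$

Applying Markov's inequality twice shows that, with probability at least $1/2$, at most $d/4$ tasks have $|\Gamma_k|>t$. Consequently, with probability at least $1/2-\delta\ge1/4$, more than $d/4$ tasks satisfy both $\hat x_k\ne0$ and $|\Gamma_k|\le t$.

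This last event depends only on the data and on the randomization of the estimator. Conditionally on these, the labels output for those tasks are wrong independently, each with probability at least $(1+e^t)^{-1}\ge e^{-t}/2$. The probability of outputting some wrong label is therefore at least

$$\frac14\big(1-\exp(-de^{-t}/8)\big)=\frac14\big(1-e^{-8\delta}\big)>\delta ,$$

which is a contradiction. ∎
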